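# Generic Boundary Chattering and a Logarithmic Lower Bound in Multi-Bang Control of Linearised Elasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-bang control of the linearised elasticity equation the body is clamped along part of its boundary and free elsewhere. For a polygonal body and the control states $(\pm1,\pm1)$, $(\pm2,\pm2)$ we study the points where the clamping ends. If such a point lies inside a straight side, the optimal control switches infinitely often near it for every target outside a closed topological submanifold of $L^2$ of codimension two. For angles of at least $120^\circ$, an explicit inequality decides whether generic controls switch infinitely often along almost every ray into the point or along almost none.

We also prove a lower bound for the Moreau-Yosida regularization with parameter $\gamma$. Suppose that the clamping ends inside a straight side, or that the body is an axis-parallel rectangle, clamped along one side, with Poisson ratio at least $1/4$. Then for every Hölder continuous target with a true multi-bang solution, the $L^2$ error of the control is at least $c\sqrt{\gamma\ln(1/\gamma)}$ for small $\gamma$. This order is attained on the unit square, where the uncoupled equation admits the order $\sqrt\gamma$.

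## 1. Introduction

A bang-bang control need not switch finitely often. The standard example is due to Fuller: a car with bounded acceleration has to stop at the origin while the integral of its squared position is minimized. The optimal driver alternates infinitely often between the two extreme accelerations. This is called chattering, and it occurs for an open set of control systems [12, 19].

Clason and Kunisch [4] introduced multi-bang controls, which take their values in a given finite set. The thesis [1] extends their approach to vector-valued controls and considers

$$\min_u\; J(u)=\frac\alpha2\|y-z\|_{L^2}^2+\int_\Omega g(u)\,dx\qquad\text{s.t. } Ay=u. \tag{1.1}$$

Here $\alpha>0$ and $z\in L^2(\Omega,\mathbb R^2)$. The penalty is $g(v)=\max(|v|_\infty,1)$ for $|v|_\infty\le2$ and $g(v)=\infty$ otherwise. The operator $A$ is the Lamé operator of a body that is clamped on $\Gamma_0$ and traction-free on $\Gamma_1$. A solution is a *true multi-bang control* if it lies almost everywhere in the set of control states $(\pm1,\pm1)$, $(\pm2,\pm2)$.

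The thesis proves existence, uniqueness and stability of the solution $\bar u$, and weak convergence of its Moreau-Yosida regularization $u_\gamma$. Clason, Tameling and Wirth [5, 6] treat general control states. They prove strong convergence and density of the targets with true multi-bang solutions; see [8] for a related genericity result. For scalar controls, Clason, Do and Pörner [3], building on [17], obtain $\|u_\gamma-\bar u\|_{L^2}=O(\sqrt\gamma)$ under the condition

$$|\{x:\operatorname{dist}(\bar p(x),\Sigma)\le t\}|\le Ct. \tag{1.2}$$

Here $\bar p$ is the adjoint state and $\Sigma$ is the set of adjoint values at which the control switches.

One could hope that typical solutions of (1.1) consist of finitely many constant pieces, and that the rate $\sqrt\gamma$ holds at least for well-chosen targets. We show that the coupling of the two components can prevent both. Let $\Omega$ be a polygon, let $\lambda,\mu>0$ be the Lamé constants, and put $\kappa=(\lambda+3\mu)/(\lambda+\mu)\in(1,3)$. A point where $\Gamma_0$ meets $\Gamma_1$ with interior angle $\omega$ is called a *transition point*. We call it *oscillatory* if

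$$\Big(\frac{\sin\omega}{\omega}\Big)^2<\min_{0<t\le2\pi/3}\frac{(\kappa+1)^2/4-\kappa\sin^2t}{t^2}. \tag{1.3}$$

This always holds for $\omega=\pi$. For the material used in [1] we have $\kappa=1.8$, and numerically (1.3) holds for all angles above about $142^\circ$. Our results are the following.

- Assume $\omega\ge2\pi/3$ or $\sin^2\omega>(\kappa+1)/4$. For an open and dense set of targets, $\bar u$ switches infinitely often along all but finitely many rays into the point if (1.3) holds. If (1.3) fails, it is eventually constant along all but finitely many rays (Theorems 3.1 and 3.2).
- For $\omega=\pi$ and Hölder continuous targets in this set, $\bar u$ consists near the point of infinitely many nested half-rings. Their asymptotic ratio depends only on the material (Theorem 3.3).
- Suppose there is a transition point with $\omega=\pi$, or $\Omega$ is an axis-parallel rectangle clamped along one side and $\lambda\ge\mu$. The second case contains the numerical setting of [1]. Then (1.2) fails for *every* Hölder continuous target. If $\bar u$ is a true multi-bang control, then $\|u_\gamma-\bar u\|_{L^2}^2\ge c\gamma\ln(1/\gamma)$ for small $\gamma$. This order is attained on the unit square (Theorems 4.2 and 4.3).

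The complex corner exponents behind these results are classical. They go back to the bonded punch problem [14] and to Williams [18]. That such exponents force sign changes in linear problems is known from Moffatt [13] and Coffman [7]. It is also elementary that a saddle of a switching function costs a logarithm in (1.2). What we add is that the optimal control cancels the oscillation only on a thin set of targets, without any assumption on singular arcs, and that in the two geometries above no Hölder target avoids the logarithm. The closest chattering result for partial differential equations that we know is due to Christof [2], who constructs a particular target for a parabolic boundary control problem.

Section 2 collects what we need about the elasticity equation. Section 3 deals with the structure of the optimal control and Section 4 with the regularization. Section 5 summarizes the results and lists open questions.

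## 2. Linearised Elasticity Equation near a Transition Point

Let $\Omega$ be the interior of a simple closed polygon. Let $\Gamma_0\ne\emptyset$ be a finite union of closed segments of $\partial\Omega$ and let $\Gamma_1=\partial\Omega\setminus\Gamma_0$. For $f\in L^2=L^2(\Omega,\mathbb R^2)$ let $Sf=A^{-1}f$ be the $H^1$ field that vanishes on $\Gamma_0$ and satisfies

$$2\mu(\epsilon(Sf),\epsilon(v))+\lambda(\operatorname{div}Sf,\operatorname{div}v)=(f,v)$$

for all $H^1$ fields $v$ vanishing on $\Gamma_0$. Here $\epsilon$ is the symmetrized gradient, and $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2$. The operator $S$ is self-adjoint and injective. It maps $L^2$ boundedly into $C^{0,\beta_0}(\bar\Omega)$ for some $\beta_0\in(0,1)$ [10, 16].

Fix a transition point $x_0$ with angle $\omega\in(0,2\pi)$. We choose local orthonormal axes and polar coordinates $(r,\theta)$ such that near $x_0$ the body is the wedge $0<\theta<\omega$, clamped at $\theta=0$ and free at $\theta=\omega$. Put $\Omega_R=\Omega\cap\{r<R\}$ for a sufficiently small fixed $R$.

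A *singular function* with *exponent* $s$, $\operatorname{Re}s>0$, is a nonzero complex solution of the homogeneous problem in the infinite wedge of the form $r^s\sum_{m=0}^M(\ln r)^m\Phi_m(\theta)$. If $\Phi_M\neq0$, then $r^s\Phi_M$ is also a singular function.

We use Kondrat'ev's theorem [11] in the following form; see [15] for systems and [10, 16] for the Lamé equation.

**Theorem 2.1.** *For $b>0$ the space $\mathcal V_b$ of real-valued sums of singular functions with $\operatorname{Re}s<b$ is finite-dimensional. Assume that no exponent has real part $b$. If $f$ and $r^{1-b}f$ belong to $L^2$, then there is a unique decomposition $Sf=v+w$ on $\Omega_R$ with $v\in\mathcal V_b$ and*

$$\|v\|_{\mathcal V_b}+\sum_{k=0}^2\|r^{k-1-b}\nabla^kw\|_{L^2(\Omega_R)}\le C\big(\|f\|+\|r^{1-b}f\|\big).$$

The Sobolev embedding on dyadic annuli gives $w=O(r^b)$. Now suppose that $f\in C^{0,\beta}(\bar\Omega)$ with $0<\beta<1$, and that either $b<2$, or $f(x_0)=0$ and $b<2+\beta$. After decreasing $R$, the Schauder estimates [9] on these annuli give

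$$|\nabla^kw|\le C\|f\|_{C^{0,\beta}}\,r^{b-k}\quad\text{on }\Omega_R,\qquad k=0,1,2. \tag{2.1}$$

We also need an extension. Let $v$ be an element of $\mathcal V_b$, or a polynomial satisfying both boundary conditions of the wedge. Then $v$ agrees on $\Omega_R$ with an element of $S(L^2)$ that is smooth away from $x_0$. Indeed, a radial cut-off creates only a smooth traction on a compact part of the free side. We remove it by subtracting $x_n\chi(x_n)a(x_\tau)$, where $x_\tau,x_n$ are tangential and normal coordinates and $\chi$ is a cut-off. This is possible because the traction of that field is $\pm\operatorname{diag}(\mu,\lambda+2\mu)a(x_\tau)$.

### 2.1. Singular Functions

We identify vectors with complex numbers in the local axes and write $\zeta=re^{i\theta}$. By the Kolosov-Muskhelishvili formulas [14], for holomorphic $\varphi$ the field

$$D=\kappa\varphi(\zeta)-\kappa\varphi(\bar\zeta)-(\zeta-\bar\zeta)\overline{\varphi'(\zeta)}$$

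solves the homogeneous Lamé equation. It vanishes for $\theta=0$. It is traction-free on a ray if and only if $(\kappa+1)\varphi-D$ is constant there.

The choice $\varphi=c_1\zeta^s+\bar c_2\zeta^{\bar s}$ gives $D=r^sU+\overline{r^sV}$ with

$$U=2i\big(\kappa c_1\sin s\theta-sc_2e^{i(1-s)\theta}\sin\theta\big),\qquad V=-2i\big(\kappa c_2\sin s\theta-sc_1e^{-i(1-s)\theta}\sin\theta\big). \tag{2.2}$$

This is the field $2\operatorname{Re}(r^s\Phi)$, where $\Phi_1+i\Phi_2=U$ and $\Phi_1-i\Phi_2=V$. The map

$$(c_1,c_2)\mapsto(U'(0),V'(0))=2is(\kappa c_1-c_2,\;c_1-\kappa c_2)$$

is invertible. Hence (2.2) describes all solutions $r^s\Phi(\theta)$ with $\Phi(0)=0$.

The side $\theta=\omega$ is free if and only if

$$U(\omega)=(\kappa+1)c_1e^{is\omega},\qquad V(\omega)=(\kappa+1)c_2e^{-is\omega}. \tag{2.3}$$

By (2.2) this is the linear system

$$(\kappa+e^{2is\omega})c_1=-2ise^{i\omega}\sin\omega\;c_2,\qquad(\kappa+e^{-2is\omega})c_2=2ise^{-i\omega}\sin\omega\;c_1. \tag{2.4}$$

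Its determinant is $-4F(s\omega)$, where

$$F(t)=\kappa\sin^2t+a^2t^2-\tfrac14(\kappa+1)^2,\qquad a=\frac{|\sin\omega|}\omega\in[0,1).$$

Thus the exponents solve Williams' equation $F(s\omega)=0$. For a simple zero of this characteristic determinant, the singular function is unique up to a factor and contains no logarithm.

### 2.2. The Leading Exponent

Condition (1.3) says that $F<0$ on $[0,2\pi/3]$. We now show that it determines the type of the first exponent.

**Theorem 2.2.** *If (1.3) holds, the zeros of $F$ with $0<\operatorname{Re}t\le2\pi/3$ are exactly one pair of simple non-real zeros, with real part less than $2\pi/3$. Otherwise all zeros in this strip are real, and one of them is less than $2\pi/3$.*

*Proof.* Let $t=\xi+i\eta$ with $0<\xi\le2\pi/3$ and $\eta>0$. Put $h(\xi)=-\sin2\xi/(2\xi)$ and $\sigma(\eta)=\sinh2\eta/(2\eta)$. Then

$$\operatorname{Im}F=2\xi\eta\big(a^2-\kappa h(\xi)\sigma(\eta)\big),\qquad\operatorname{Re}F=F(\xi)-\kappa\cos2\xi\,\sinh^2\eta-a^2\eta^2. \tag{2.5}$$

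We have $h<0$ on $(0,\pi/2)$. On $[\pi/2,2\pi/3]$ we have $\cos2\xi+h\le-\frac12+\frac1\pi<0$. Since $h'=-(\cos2\xi+h)/\xi$, the function $h$ increases there from $0$ to $h_0=3\sqrt3/(8\pi)\in(0.2,0.21)$.

Hence $\{\operatorname{Im}F=0\}$ is a single curve $\xi=\xi(\eta)\in[\pi/2,2\pi/3]$, with $\xi$ non-increasing, which starts at some height $\eta_0\ge0$. On this curve

$$\operatorname{Im}F'=\kappa\sinh2\eta\,(\cos2\xi+h)<0,\qquad\frac{d}{d\eta}F(\xi(\eta)+i\eta)=-(1+\xi'^2)\operatorname{Im}F'>0.$$

By (2.5), $F$ tends to $+\infty$ along the curve. So the curve contains exactly one zero with $\eta>\eta_0$ if $F$ is negative at its starting point, and none otherwise. Such a zero is simple.

Suppose $a^2<\kappa h_0$. The curve then starts at the real point $\xi_1<2\pi/3$ with $\kappa h(\xi_1)=a^2$. Since $F'(\xi)=2\xi(a^2-\kappa h(\xi))$, this point maximizes $F$ on $[0,2\pi/3]$. Both claims follow, because $F(0)<0$.

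Suppose $a^2\ge\kappa h_0$. As $(\kappa+1)^2/4\le4\kappa/3$, we get

$$F(2\pi/3)\ge\kappa\Big(\frac34+\frac{\pi\sqrt3}6-\frac43\Big)>0.$$

So (1.3) fails and there is a real zero below $2\pi/3$. The curve starts at $2\pi/3+i\eta_0$ with $\sigma(\eta_0)=a^2/(\kappa h_0)<5<\sigma(2)$. By (2.5), the value of $F$ there is

$$F(2\pi/3)+\kappa\sinh^2\eta_0\,\big(\tfrac12-h_0\eta_0\coth\eta_0\big).$$

This is positive because $2h_0\coth2<\frac12$. Hence the strip contains no non-real zero. □

Let $s_0$ be the exponent of least real part with $\operatorname{Im}s_0\ge0$. By Theorem 2.2 it is well defined, and it is non-real exactly at oscillatory points. In Section 3 we assume

$$\omega\ge2\pi/3\qquad\text{or}\qquad\sin^2\omega>(\kappa+1)/4. \tag{H}$$

For $\lambda\ge\mu$, that is $\kappa\le2$, this covers all $\omega\ge\pi/2$. Under (H) we have $\operatorname{Re}s_0<1$. In the first case this follows from Theorem 2.2, and in the second from $F(\omega)>0$.

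**Theorem 2.3.** *The singular functions have the following properties.*

*a) If $s_0$ is not real, then for $s=s_0$ we have $|U(\theta)|\ne|V(\theta)|$ at $\theta=\omega$ and at all but finitely many $\theta\in(0,\omega)$.*

*b) If $\omega=\pi$, the exponents are $k+\frac12\pm i\varepsilon$, $k=0,1,\dots$, with $\varepsilon=\ln\kappa/(2\pi)$. For $s=s_0$ we have $|V|\ge\sqrt\kappa\,|U|$ and $|V(\theta)|\ge c\theta$ on $[0,\pi]$, with $c>0$.*

*c) If $r^s\Phi$ is a real singular function with $0<s<1$, then $e\cdot\Phi$ has finitely many zeros for every unit vector $e$.*

*d) Let $\omega=\pi/2$ and $\kappa\le2$. Then $s_0\in(0,1)$ is simple and is the only real exponent in $(0,2]$. No exponent has real part $2$. Every real singular function $r^{s_0}\Phi$ satisfies $\Phi_1'(0)\Phi_2'(0)>0$.*

*Proof.* a) Write $s\omega=\xi+i\eta$ and $m=e^{2\eta}>1$. If $|U(\omega)|=|V(\omega)|$, then (2.3) gives $|c_1|=m|c_2|\neq0$. By (2.4) we get $m|\kappa+e^{2is\omega}|=m^{-1}|\kappa+e^{-2is\omega}|$. Squaring leads to $\kappa(m+m^{-1})=-2\cos2\xi$, which is impossible. The rest follows because $|U|^2-|V|^2$ is real analytic on $\mathbb R$.

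b) Williams' equation becomes $\cos2\pi s=-(\kappa+\kappa^{-1})/2$, which gives the exponents. For $s=\frac12+i\varepsilon$, system (2.4) forces $c_1=0$. Hence

$$|U|=2|c_2||s|e^{\varepsilon\theta}\sin\theta,\qquad|V|=2\kappa|c_2|\big(\sin^2(\theta/2)+\sinh^2\varepsilon\theta\big)^{1/2}.$$

The claim follows from $e^{\varepsilon\theta}\le\sqrt\kappa$ and $\sin^2(\theta/2)+\sinh^2\varepsilon\theta\ge|s|^2\sin^2\theta$.

c) For real $s$ and real $\Phi$ we have $c_2=\bar c_1\ne0$. Then $U$ is the sum of $-sc_2e^{i(2-s)\theta}$ and a combination of $e^{\pm is\theta}$. Since $2-s>s$, the analytic function $e\cdot\Phi=\operatorname{Re}(\bar eU)$ does not vanish identically.

d) Here $F(s\pi/2)=\kappa\sin^2(s\pi/2)+s^2-(\kappa+1)^2/4$. This has positive derivative on $(0,1]$ and is positive at $s=1$. For $s=1+\tau$ with $0\le\tau\le\frac12$ it is at least

$$F(\pi/2)+2\tau+\tau^2-\pi^2\tau^2/2>0.$$

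For $s>\frac32$ it is positive because $s^2>(\kappa+1)^2/4$. So there is exactly one real exponent, and it equals $s_0$ by Theorem 2.2. Moreover $\operatorname{Im}F(\pi+i\eta)=2\pi a^2\eta$, so no exponent has real part $2$.

For real $\Phi$, system (2.4) reads $\bar c_1/c_1=(\kappa+e^{i\pi s_0})/(2s_0)$. The right-hand side has positive imaginary part, so $\operatorname{Re}c_1\operatorname{Im}c_1<0$. The claim follows from

$$\Phi'(0)=2s_0\big(-(\kappa+1)\operatorname{Im}c_1,\ (\kappa-1)\operatorname{Re}c_1\big).\qquad\square$$

## 3. Multi-Bang Control Problem

From now on, components of vectors refer to the original axes, in which the control states are given.

### 3.1. Optimality System

The functional $J$ is strictly convex, and its minimizer is characterized by [1, Section 6]

$$\bar y=S\bar u,\qquad\bar p=\alpha S(z-\bar y),\qquad\bar u\in\partial g^*(\bar p)\ \text{ a.e.} \tag{3.1}$$

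Here $g^*(q)=\max(|q|_1-1,\,2|q|_1-2)$. The subdifferential is a single control state outside

$$\Sigma=\{q_1q_2=0\}\cup\{|q|_1=1\}.$$

For $q\notin\Sigma$ with $|q|_1<1$, this state is $(\operatorname{sgn}q_1,\operatorname{sgn}q_2)$.

Let $Q_1,\dots,Q_4$ be the four open triangles that form $\{|q|_1<1\}\setminus\Sigma$, and put $\mathcal A_i=\{x\in\bar\Omega:\bar p(x)\in Q_i\}$. These sets are relatively open, and on each of them $\bar u$ equals one of the states $(\pm1,\pm1)$.

We write $d=z-\bar y$ for the residual. For two targets $z,z'$, monotonicity of $\partial g^*$ gives

$$(d'-d,\ \bar y'-\bar y)=\alpha^{-1}(\bar p'-\bar p,\ \bar u'-\bar u)\ge0. \tag{3.2}$$

In particular $d$ and $\bar y$ are $1$-Lipschitz functions of $z$. All controls lie in the bounded set $U_{\rm ad}=\{u:|u|_\infty\le2\text{ a.e.}\}$.

### 3.2. Exceptional Targets

Let $x_0$ satisfy (H). Fix $b\in(\operatorname{Re}s_0,1)$ such that $s_0$ and $\bar s_0$ are the only exponents with real part at most $b$. Theorem 2.1 defines a bounded linear map $\Lambda:L^2\to\mathcal V_b$, $f\mapsto v$. It is surjective by the extension in Section 2.

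So $N=\ker\Lambda$ has finite positive codimension, which equals two at an oscillatory point. We have

$$\bar p=\alpha\Lambda d+O(r^b). \tag{3.3}$$

We call $E=\{z\in L^2:z-\bar y(z)\in N\}$ the set of *exceptional targets*. It is not obvious that $E$ is small, since the residual can stay constant when $z$ varies. For example, it vanishes for all $z=Su$ with $|u|_\infty\le1$.

**Theorem 3.1.** *Assume (H).*

*a) $E$ is the graph of a bounded continuous map $N\to N^\perp$. In particular $L^2\setminus E$ is open and dense.*

*b) For $0<\beta<\beta_0$ the set $C^{0,\beta}(\bar\Omega)\setminus E$ is open and dense in $C^{0,\beta}(\bar\Omega)$.*

*Proof.* We first show

$$N^\perp\cap S(L^2)=\{0\}. \tag{3.4}$$

For $w\in C_c^\infty(\Omega)$ the field $S(Aw)=w$ vanishes near $x_0$, so $Aw\in N$. If $Sf\in N^\perp$, then $(f,w)=(Sf,Aw)=0$ for all such $w$. Hence $f=0$.

a) Let $\Pi$ be the orthogonal projection onto $N^\perp$. For $z\in N$ and $\psi\in N^\perp$ we have $z+\psi\in E$ if and only if $\psi=\Pi\bar y(z+\psi)$. The right-hand side is continuous and uniformly bounded, so Brouwer's theorem gives a solution.

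Let $\psi,\psi'$ be two solutions with residuals $d,d'\in N$. By (3.2),

$$\|d'-d\|^2\le(d'-d,\psi'-\psi)=0.$$

Thus $\psi'-\psi=\bar y'-\bar y\in S(L^2)$, and (3.4) gives $\psi'=\psi$. The resulting map is bounded, has values in a finite-dimensional space and has the closed graph $E$. It is therefore continuous.

b) Openness follows from a). Let $z\in E\cap C^{0,\beta}$ have state $y$ and residual $d$. The set $K=S(U_{\rm ad}-U_{\rm ad})$ contains $0$ and is compact in $L^2$ and in $C^{0,\beta}$.

Choose $\psi_0\in N^\perp$ with $\|\psi_0\|=\delta>0$. By (3.4) it has positive $L^2$ distance from $K$. Choose $\psi\in C_c^\infty(\Omega)$ with

$$2\|\psi-\psi_0\|<\operatorname{dist}(\psi_0,K)\le\delta.$$

For $n\ge1$ solve (1.1) with weight $\alpha/n$ and target $y+nd+\psi$. Denote the state by $y'$ and the residual by $nd'$. The adjoint state is $\alpha Sd'$. By (3.1), the same control is therefore optimal for the weight $\alpha$ and the target $z'=y'+d'$.

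With $e=n(d'-d)$ we obtain from the construction and (3.2)

$$e+(y'-y)=\psi,\qquad(e,y'-y)\ge0.$$

In particular $\|y'-y\|\le\|\psi\|\le2\delta$.

Assume $z'\in E$. Then $e\perp\psi_0$, so $\|e\|^2\le(e,\psi-\psi_0)$ and hence $\|e\|\le\|\psi-\psi_0\|$. This gives

$$\|y'-y-\psi_0\|\le2\|\psi-\psi_0\|<\operatorname{dist}(\psi_0,K),$$

although $y'-y\in K$. Hence $z'\notin E$.

Finally,

$$z'-z=(y'-y)+\tfrac1n\big(\psi-(y'-y)\big).$$

By compactness of $K$, the first term is small in $C^{0,\beta}$ for small $\delta$, uniformly in $n$. The second term is then small for large $n$. □

Since the map in a) is bounded, all sufficiently large multiples of any $z\notin N$ lie outside $E$. In particular there are polynomial targets outside $E$, so the behaviour described next is not caused by rough data.

### 3.3. Structure of the Solution

**Theorem 3.2.** *Let $x_0$ satisfy (H) and let $z\in L^2\setminus E$.*

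*a) Suppose $x_0$ is oscillatory. On the free side, and on all but finitely many rays $\theta\in(0,\omega)$, a continuous argument of $\bar p$ equals $\pm\operatorname{Im}s_0\,\ln r+O(1)$ as $r\to0$. Each such ray meets all four sets $\mathcal A_i$ arbitrarily close to $x_0$. The set $\mathcal A_1\cup\dots\cup\mathcal A_4$ has infinitely many connected components.*

*b) Suppose $x_0$ is not oscillatory. Then all but finitely many rays stay in a single $\mathcal A_i$ for small $r>0$.*

*Proof.* a) Write $s_0=\sigma+i\varepsilon$. By (3.3), in local complex notation,

$$r^{-\sigma}\bar p=r^{i\varepsilon}U(\theta)+r^{-i\varepsilon}\overline{V(\theta)}+O(r^{b-\sigma}), \tag{3.5}$$

where $(c_1,c_2)\ne0$. On the rays of Theorem 2.3 a), the leading term runs around a non-degenerate ellipse centred at $0$, with period $2\pi/\varepsilon$ in $\ln r$. This gives the formula for the argument. Since $\bar p\to0$, the adjoint state passes through every $Q_i$ infinitely often.

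On the free side we can thus choose a monotone sequence of points $a_1,b_1,a_2,b_2,\dots$ with $a_k\in\mathcal A_1$ and $b_k\in\mathcal A_2$. Suppose there were only finitely many components. Then for some $k<l$ the points $a_k,a_l$ could be joined in $\mathcal A_1$ and the points $b_k,b_l$ in $\mathcal A_2$. These would be disjoint arcs in the topological disc $\bar\Omega$ with interlaced endpoints on its boundary, which is impossible.

b) Now $\bar p=r^{s_0}(\ln r)^m(\Phi(\theta)+o(1))$ for some $m\ge0$ and a real singular function $r^{s_0}\Phi$. By Theorem 2.3 c), both components of $\Phi(\theta)$ are nonzero for all but finitely many $\theta$. □

On a straight side we can describe the control in a full neighbourhood of the transition point.

**Theorem 3.3.** *Let $\omega=\pi$ and let $z\notin E$ be Hölder continuous. There are $C^1$ functions $r_1>r_2>\dots>0$ on $[0,\pi]$, converging uniformly to $0$, such that $\bar u$ is constant on each half-ring*

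$$\{r_{k+1}(\theta)<r<r_k(\theta),\ 0<\theta<\pi\}.$$

*The values run cyclically through the vertices of the square $[-1,1]^2$. Uniformly in $\theta$,*

$$\lim_{k\to\infty}\frac{r_{k+2}(\theta)}{r_k(\theta)}=\exp\Big(-\frac{2\pi^2}{\ln\kappa}\Big).$$

*Proof.* The residual is Hölder continuous, so the remainder $w$ in (3.3) satisfies (2.1). Since $w=0$ for $\theta=0$, we have

$$w(r,\theta)/\theta=\int_0^1\partial_\theta w(r,\tau\theta)\,d\tau.$$

Hence $P=\bar p/(r^{1/2}\theta)$ is $C^1$ for $r>0$ and $0\le\theta\le\pi$. It differs from

$$P_0=\big(r^{i\varepsilon}U+r^{-i\varepsilon}\bar V\big)/\theta$$

by $O(r^{b-1/2})$, and the same holds after applying $r\partial_r$.

By Theorem 2.3 b), $|P_0|$ is bounded above and bounded away from zero, and

$$r\partial_r\arg P_0=\varepsilon\,\frac{|U|^2-|V|^2}{\theta^2|P_0|^2}\le-c<0.$$

Therefore, for small $r$, the function $P$ has a $C^1$ argument $\Theta$ with $r\partial_r\Theta\le-c/2$.

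A component of $\bar p$ vanishes in $\theta>0$ exactly when $\Theta\in\Theta_0+\frac\pi2\mathbb Z$, where $\Theta_0$ accounts for the position of the local axes. By the implicit function theorem, the successive level sets for all large levels are $C^1$ graphs $r=r_k(\theta)$ over $[0,\pi]$. Between them $\bar p$ lies in successive triangles $Q_i$.

Finally, $\Theta(e^{-\pi/\varepsilon}r,\theta)=\Theta(r,\theta)+\pi+o(1)$ uniformly in $\theta$. Together with the bound on $r\partial_r\Theta$, this gives $r_{k+2}/r_k\to e^{-\pi/\varepsilon}$. □

So $\bar u$ is a true multi-bang control near $x_0$. In contrast to Fuller's example, no singular arc is involved. For the Laplacian the leading singular function is $r^{1/2}\sin(\theta/2)$, which has one sign and produces no rings.

## 4. Moreau-Yosida Regularization

The regularized system [1, (7.10)] reads

$$y_\gamma=Su_\gamma,\qquad p_\gamma=\alpha S(z-y_\gamma),\qquad u_\gamma=(\partial g^*)_\gamma(p_\gamma).$$

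The last equation is equivalent to $p_\gamma-\gamma u_\gamma\in\partial g(u_\gamma)$. Thus $u_\gamma$ minimizes $J(u)+\frac\gamma2\|u\|^2$. In this section we consider two geometries:

- **(G1)** There is a transition point with $\omega=\pi$.
- **(G2)** $\Omega=(0,l_1)\times(0,l_2)$, $\Gamma_0=[0,l_1]\times\{0\}$ and $\lambda\ge\mu$.

By the symmetry of $g$, it does not matter which side of the rectangle is clamped.

### 4.1. Critical Points on the Clamped Boundary

We are going to show that some component of the adjoint state always has a critical point on $\Gamma_0$. The resulting estimate must be uniform, because we apply it to $p_\gamma$. It must also allow the singular part to be small or zero, because we no longer exclude exceptional targets.

**Theorem 4.1.** *Assume (G1) or (G2), and let $M>0$ and $\beta\in(0,1)$. There are $c,t_0>0$ such that every $p=Sf$ with $\|f\|_{C^{0,\beta}}\le M$ satisfies*

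$$|\{x\in\Omega:\min(|p_1(x)|,|p_2(x)|)\le t\}|\ge c\,t\ln(1/t),\qquad0<t<t_0.$$

*Proof.* All constants below are independent of $f$. Let $x_0=0$ be the straight transition point in (G1), or the lower left corner in (G2). We use local Cartesian coordinates $(\xi,\eta)$ in which the clamped side is $\xi\ge0$, $\eta=0$.

*Step 1: expansion to second order.* By Theorem 2.3, no exponent has real part $2$. The homogeneous quadratic vector polynomials satisfying both boundary conditions form a space of dimension at least $6-4=2$. On this space $A$ is injective, since $2$ is not an exponent. Hence the space contains exactly one $q$ with $Aq=f(x_0)$.

Extend $q$ to a smooth $\tilde q\in S(L^2)$ as in Section 2. We apply Theorem 2.1 and (2.1) to $f-A\tilde q$ with $b$ slightly larger than $2$, and absorb $q$ into the remainder. This gives, on $\Omega_R$,

$$p=v+w,\qquad v\in\mathcal V_2,\quad\|v\|_{\mathcal V_2}\le C_0,\quad|\nabla w|\le C_0r,\quad|\nabla^2w|\le C_0.$$

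*Step 2: signs of the singular part.* For $0\ne v\in\mathcal V_2$ put $m(\xi)=\partial_\eta v(\xi,0)$. We claim that one of the following holds:

- (i) a component of $m$ takes both signs on $(0,1]$;
- (ii) we are in case (G2), and $m_1m_2>0$ at some point of $(0,1]$.

Suppose $v$ contains a term with a real exponent. By Theorem 2.3 b) we are then in case (G2). That term dominates as $\xi\to0$, and Theorem 2.3 d) gives (ii).

Otherwise all exponents in $v$ are non-real. By uniqueness for the Cauchy problem, $m\not\equiv0$. As $\xi\to0$, a nonzero component of $m$ has the form $\xi^\sigma(\ln\xi)^k(T(\ln\xi)+o(1))$. Here $T\ne0$ is a real finite trigonometric sum without constant term. It is almost periodic with mean zero, so $\liminf T<0<\limsup T$ at $-\infty$. This gives (i).

Both alternatives are open conditions on $v$. By compactness of the unit sphere of $\mathcal V_2$ there is $\delta\in(0,1)$ with the following property. For $\|v\|_{\mathcal V_2}=1$, the points in (i) or (ii) can be chosen in $[\delta,1]$, and the component values concerned have modulus at least $\delta$.

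*Step 3: choice of scale.* Let $v\ne0$ and put $v_\rho=\rho^{-2}v(\rho\,\cdot)\in\mathcal V_2$. All exponents in $v$ have real part less than $2$, so $\|v_\rho\|_{\mathcal V_2}\to\infty$ as $\rho\to0$. Let $\rho$ be the largest number in $(0,R/4]$ with

$$\|v_\rho\|_{\mathcal V_2}\ge2C_0/\delta.$$

Either equality holds or $\rho=R/4$. In both cases $\|v_\rho\|_{\mathcal V_2}\le C$.

The gradient of $\rho^{-2}w(\rho\,\cdot)$ is at most $C_0$ for $r\le1$, while the values from Step 2 for $v_\rho$ have modulus at least $2C_0$. Hence $\partial_\eta p(\cdot,0)$ satisfies (i) or (ii) with points in $[\delta\rho,\rho]$.

The second derivatives of each element of $\mathcal V_2$ are bounded on $\{r\ge\delta\}$. Since $\nabla^2v(x)=\nabla^2v_\rho(x/\rho)$, we get

$$|\nabla^2p|\le C\qquad\text{for }\delta\rho\le r\le R. \tag{4.1}$$

If $v=0$ we put $\rho=0$. Then (4.1) holds and $\nabla p(x_0)=0$.

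*Step 4: the critical point.* In case (G1), some component $\partial_\eta p_j(\cdot,0)$ vanishes at a point $\xi^*\in[\delta\rho,\rho]$. This follows from (i), or from $v=0$. By (4.1), $\nabla^2p$ is uniformly bounded on $[\xi^*,\xi^*+R/4]\times[0,R/4]$.

In case (G2) we also apply Steps 1–3 at the lower right corner and obtain a scale $\rho'$. The reflection that exchanges the two corners reverses the sign of the first component. So at the right corner alternative (ii) reads $\partial_\eta p_1\,\partial_\eta p_2<0$.

Some component of $\partial_\eta p(\cdot,0)$ therefore vanishes at a point $\xi^*\in I=[\delta\rho,\,l_1-\delta\rho']$. Indeed, this is clear if (i) holds or the singular part vanishes at either corner. Otherwise (ii) holds at both corners, and the product of the two components changes sign on $I$. By (4.1) at both corners and Schauder estimates in between, $|\nabla^2p|\le C$ on $I\times[0,R/4]$. For small $R$ this strip contains a square of side $R/4$ with corner $(\xi^*,0)$.

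*Step 5: the measure.* Let $\tau=|\xi-\xi^*|$. On the square from Step 4 we have $p_j=0$ for $\eta=0$ and $|\partial_\eta p_j|\le C(\tau+\eta)$. Hence $|p_j|\le2C\tau\eta$ for $\eta\le\tau$. For small $t$ it follows that

$$|\{|p_j|\le t\}|\ge\int_{\sqrt{t/(2C)}}^{R/4}\frac{t}{2C\tau}\,d\tau\ge c\,t\ln(1/t).\qquad\square$$

### 4.2. Lower Bound

**Theorem 4.2.** *Assume (G1) or (G2), and let $z$ be Hölder continuous on $\bar\Omega$. Then (1.2) fails. Moreover, there are $c,\gamma_0>0$ such that*

$$\|u_\gamma-u\|_{L^2}\ge c\sqrt{\gamma\ln(1/\gamma)},\qquad0<\gamma<\gamma_0,$$

*for every measurable $u$ with values in the eight control states. In particular this holds for $u=\bar u$ whenever $\bar u$ is a true multi-bang control.*

*Proof.* All controls lie in $U_{\rm ad}$. So $\alpha(z-\bar y)$ and $\alpha(z-y_\gamma)$ are bounded in some $C^{0,\beta}$, uniformly in $\gamma$. Theorem 4.1 for $\bar p$ shows that (1.2) fails.

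The function $g$ is convex and even in each variable. Hence every $q\in\partial g(v)$ satisfies $q_jv_j\ge0$. With $q=p_\gamma-\gamma u_\gamma$ and $v=u_\gamma$ this gives

$$|u_{\gamma,j}|\le|p_{\gamma,j}|/\gamma.$$

We apply Theorem 4.1 to $p_\gamma$ with $t=\gamma/2$. On a set of measure at least $c\gamma\ln(1/\gamma)$, one component of $u_\gamma$ has modulus at most $\frac12$. Every component of every control state has modulus at least $1$, so $|u_\gamma-u|\ge\frac12$ on this set. □

The bound for $u=\bar u$ does need the multi-bang property: for $z=0$ we have $u_\gamma=\bar u=0$.

### 4.3. An Example

The lower bound cannot be increased on the domain used in [1].

**Theorem 4.3.** *Let $\Omega=(0,1)^2$, $\Gamma_0=[0,1]\times\{0\}$ and $\lambda\ge\mu$. For every $\alpha>0$ there is a Hölder continuous target such that $\bar u$ is a true multi-bang control and, for small $\gamma$,*

$$c\sqrt{\gamma\ln(1/\gamma)}\le\|u_\gamma-\bar u\|_{L^2}\le C\sqrt{\gamma\ln(1/\gamma)}.$$

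*Proof.* We begin with a vector-valued version of the upper estimate in [3, 17]. Let $\delta(x)=\operatorname{dist}(\bar p(x),\Sigma)$. The closed ball of radius $\delta(x)$ about $\bar p(x)$ lies in $\partial g(\bar u(x))$. Together with the minimality of $u_\gamma$ and $|\bar u|<3$, this gives

$$\int_\Omega\delta\,|u_\gamma-\bar u|\,dx\le J(u_\gamma)-J(\bar u)\le\frac\gamma2\big(\|\bar u\|^2-\|u_\gamma\|^2\big)\le3\gamma\int_\Omega|u_\gamma-\bar u|\,dx.$$

So the integral of $|u_\gamma-\bar u|$ over $\{\delta>6\gamma\}$ is at most its integral over $\{\delta\le6\gamma\}$. As the controls are bounded,

$$\|u_\gamma-\bar u\|^2\le C\,|\{\operatorname{dist}(\bar p,\Sigma)\le6\gamma\}|. \tag{4.2}$$

Now let

$$\varphi(\tau)=\frac{\tau^2}2-\frac{2\tau^3}3+\frac{\tau^4}4,\qquad\psi(\tau)=\frac{\sin2\pi\tau}{2\pi},\qquad k_1=\frac\lambda{\lambda+2\mu},\quad k_2=1,$$

and define

$$p_j(x)=\varphi(x_2)-k_j\psi(x_1)\varphi'(x_2),\qquad j=1,2.$$

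Since $\varphi'(\tau)=\tau(1-\tau)^2$, we have $p=0$ on the bottom side and $\nabla p=0$ on the top side. On the vertical sides $\psi=0$ and $\psi'=1$, so

$$(\lambda+2\mu)\partial_1p_1+\lambda\partial_2p_2=0,\qquad\partial_1p_2+\partial_2p_1=0.$$

Thus $p$ satisfies all boundary conditions. Moreover $|p|_1<\frac14$.

Next we estimate the measure of $\{|p_j|\le t\}$. For $0<x_2<1$ we have $p_j=\varphi'(x_2)\,(H(x_2)-k_j\psi(x_1))$ with

$$H(\tau)=\frac{\varphi(\tau)}{\varphi'(\tau)}=\frac\tau{12}\Big(3+\frac2{1-\tau}+\frac1{(1-\tau)^2}\Big),\qquad H'\ge\frac12.$$

Fix $\eta\in(0,\frac12)$ with $H(\eta)\le k_1/(4\pi)$.

In $\{x_2\ge\eta\}$, the function $p_j$ has no zero on the top side, and $\partial_2p_j=\varphi'H'\ne0$ at its zeros. This region contributes $O(t)$.

For $x_2\le\eta$, the level $H(x_2)/k_j$ lies between $0$ and half the maximum of $\psi$. Hence $\{x_1:|p_j(x_1,x_2)|\le t\}$ has length at most $\min(1,Ct/x_2)$. Integration in $x_2$ gives, for small $t$,

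$$|\{|p_j|\le t\}|\le Ct\ln(1/t). \tag{4.3}$$

Put $\bar u=(\operatorname{sgn}p_1,\operatorname{sgn}p_2)$ and $z=S\bar u+\alpha^{-1}Ap$. Then $z$ is Hölder continuous, (3.1) holds with $\bar p=p$, and $\bar u$ is a true multi-bang control. The upper bound follows from (4.2) and (4.3), and the lower bound from Theorem 4.2. □

On this square the logarithm is caused by the coupling. To see this, replace $A$ by the componentwise Laplacian with Dirichlet conditions on $\Gamma_0$ and Neumann conditions on $\Gamma_1$. The field $p=\frac12(x_2-\frac12x_2^2)(1,1)$ satisfies these conditions and (1.2). The target constructed from it as above is Hölder continuous and has a true multi-bang solution. Estimate (4.2), whose proof does not depend on the operator, then gives the rate $\sqrt\gamma$.

## 5. Conclusion

We asked how far the structure and convergence results for problem (1.1) can be strengthened, and found two obstructions at the ends of the clamped boundary.

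At an oscillatory transition point satisfying (H), the optimal control has infinitely many constant pieces for all targets outside a topological submanifold of codimension two. Inequality (1.3) separates the angles at which generic controls switch infinitely often along almost every ray from those at which they do not. The half-rings of Theorem 3.3 shrink very fast. For $\kappa=1.8$ the ratio $r_{k+2}/r_k$ tends to about $3\cdot10^{-15}$, so they limit what can be proved but will not be resolved on ordinary meshes.

In the geometries (G1) and (G2), the regularization error is at least of order $\sqrt{\gamma\ln(1/\gamma)}$ for every Hölder target with a true multi-bang solution. On the unit square this order is attained.

Some questions remain open. We have proved sharpness of the rate only for the square, and density of the non-exceptional targets only in $L^2$ and in Hölder spaces of small exponent. It would also be interesting to describe the switching surfaces along the edge of a clamped patch in three dimensions.
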